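# An exact test for expanding projections: variance collapse of Metropolis–Hastings EM in a Gaussian model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Expanding projections can stabilise Markovian stochastic approximation, provided that the projection sets grow slowly. We determine exactly how slowly in a basic example. The noise variance of a Gaussian signal-plus-noise model, whose maximum likelihood estimate is assumed positive, is estimated by stochastic approximation EM. Each latent variable is updated by its own particle independent Metropolis–Hastings sampler with prior proposals. The step sizes are power sequences, possibly thinned at random, which are square summable and have means of order $i^{-\eta}$ with $2/3<\eta<1$. If the variance is kept above a non-increasing floor $\underline\theta_i\to0$, the algorithm converges almost surely to the maximum likelihood estimate if and only if $\sum_i i^{-1}(i^{4\eta-2}\underline\theta_i)^{\chi/2}=\infty$. Here $\chi\in(1,2)$ is an explicit constant, independent of the data and of the number of particles. Otherwise, and in particular without projections, the variance tends to zero with positive probability, although the mean field points away from zero.

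*Keywords:* expanding projections; expectation maximisation; independent Metropolis–Hastings; squared Bessel process; stochastic approximation

## 1. Introduction

Stochastic approximation with Markovian noise looks for a zero of the mean field $h(\theta)=\int H(\theta,x)\pi_\theta(dx)$ by iterating
$$X_{i+1}\sim P_{\theta_i}(X_i,\cdot),\qquad \theta_{i+1}=\theta_i+\Gamma_{i+1}H(\theta_i,X_{i+1}),$$
where the kernel $P_\theta$ leaves $\pi_\theta$ invariant. The kernels often mix slowly near the boundary of the parameter space, and there the recursion may stop following $h$.

Andrieu and Vihola [6], building on Andradóttir [2], prevent this by confining $\theta_i$ to a set $\mathcal R_i$ which expands with $i$. They give sufficient conditions on the expansion and apply them to an expectation maximisation (EM) algorithm driven by the particle independent Metropolis–Hastings (PIMH) sampler of [3]. Slowly expanding sets may exclude the solution for a long time. One would therefore like to know how much faster they could grow, and whether such an algorithm needs them at all. We answer both questions in a Gaussian model.

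Let $y_1,\dots,y_m$ be observations of $Y_k=\Xi_k+\sqrt\theta\,\Xi_k'$, where all $\Xi_k,\Xi_k'$ are independent standard Gaussian variables and $\theta>0$ is unknown. We assume that
$$\theta_\star:=\frac1m\sum_{k=1}^m y_k^2-1>0,$$
so that $\theta_\star$ is the maximum likelihood estimate. The complete-data sufficient statistic is the mean of the squared residuals $(y_k-\Xi_k)^2$.

We record particles by their residuals. A *cloud* of $N\ge1$ particles is a vector $u\in\mathbb R^N$, and a state $x=(x^1,\dots,x^m)$ consists of one cloud for each observation. With $s_j=u_j^2/(2\theta)$, put
$$w_\theta(u):=\frac1N\sum_j e^{-s_j},\qquad \bar s(\theta,u):=\frac{\sum_j s_je^{-s_j}}{\sum_j e^{-s_j}},\qquad F(\theta,x):=\frac2m\sum_k\bar s(\theta,x^k)-1 .$$
Thus $w_\theta$ is proportional to the particle estimate of the likelihood, and $H:=\theta F$ is the particle estimate of the sufficient statistic minus $\theta$.

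**Algorithm 1.1.** Let $(\underline\theta_i)_{i\ge0}$ be non-negative and non-increasing with limit zero. Start from any state $X_0$ and any positive $\theta_0\ge\underline\theta_0$. For $i\ge0$:

1. Independently for each $k$, draw $u'\sim q_k:=\mathcal N(y_k,1)^{\otimes N}$. Set $X^k_{i+1}=u'$ with probability $1\wedge\big(w_{\theta_i}(u')/w_{\theta_i}(X_i^k)\big)$, and otherwise $X_{i+1}^k=X_i^k$.
2. Set $\theta_{i+1}=\underline\theta_{i+1}\vee\big(\theta_i+\Gamma_{i+1}H(\theta_i,X_{i+1})\big)$.

This is Algorithm 1.1 of [6] with $\mathcal R_i=[\underline\theta_i,\infty)$, and $\underline\theta_i\equiv0$ gives the recursion without projections. For $m=1$ it is the PIMH-EM recursion of [6, Algorithm 5.1] for a single observation. For $N=1$ it is the algorithm of Kuhn and Lavielle [13] with componentwise proposals from the prior.

**Condition 1.2.** The step sizes are $\Gamma_i=\gamma_i\mathbb I\{U_i\le p_i\}$, where $\gamma_i\in(0,1)$, $p_i\in(0,1]$, and the $U_i$ are uniform on $[0,1]$ and independent of all other draws. For large $i$ we have $\gamma_i=c_\gamma i^{-\eta_\gamma}$ and $p_i=c_pi^{-\eta_p}$, where $\eta_\gamma>0$, $\eta_p\ge0$ and
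$$\eta:=\eta_\gamma+\eta_p\in(2/3,1),\qquad 2\eta_\gamma+\eta_p>1 .$$

This covers all exponents allowed in [6, Proposition 5.8], as well as deterministic step sizes with $\eta\in(2/3,1)$. Define
$$R(s):=\int_0^\infty\sqrt{s+r}\,e^{-r}dr,\qquad I_a:=\int_0^\infty\frac{s^ae^{-s}}{R(s)}\,ds,\qquad \chi:=\frac{2I_{5/2}}{I_{3/2}}-3 .$$
We prove that $1<\chi<2$. Numerical quadrature, which the proofs do not use, gives $\chi\approx1.34$.

**Theorem 1.3.** *Let $m,N\ge1$ and $\theta_\star>0$, and assume Condition 1.2. For every starting point of Algorithm 1.1, almost surely either $\theta_i\to\theta_\star$ or $\theta_i=O(i^{2-4\eta})$. The first alternative has probability one if and only if*
$$\sum_{i\ge1}\frac1i\big(i^{4\eta-2}\,\underline\theta_i\big)^{\chi/2}=\infty. \tag{1.1}$$

A floor $i^{-a}$ is therefore sufficient exactly when $a\le4\eta-2$. A floor $i^{2-4\eta}(\log i)^{-b}$ is sufficient exactly when $b\le2/\chi$. No fixed number of particles removes the need for a floor, whereas exact sampling from $\pi_{\theta_i}$ does (Remark 4.2).

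To compare with [6], note that the relaxation time of $P_\theta$ is of order $\theta^{-1/2}$ as $\theta\to0$. The summability conditions of [6, Proposition 3.19] thus require at least $a<2\eta_\gamma+\eta_p-1$. The true critical exponent is at least twice this bound, but it is finite. For the exponents $\eta_\gamma=\eta_p=0.35$ used in [6, Section 5.5], the two values are $0.05$ and $0.8$.

The theorem does not cover $\eta\le2/3$, $\eta=1$, or a single sampler which updates all $m>1$ latent variables jointly. It also does not quantify the probability of collapse from a given starting point.

Younes [18, Section 6.3] showed that loss of ergodicity can defeat a Robbins–Monro recursion. Sufficient conditions for stability or convergence are given in [4, 5, 8, 10, 12, 13]. We are not aware of an earlier necessary and sufficient condition on the projection sets of an EM algorithm with Markovian noise. The closest result in spirit is due to Lamberton, Pagès and Tarrès [15], who found step sizes for which the two-armed bandit algorithm converges to a repulsive boundary point. Their noise is a martingale difference, whereas here the collapse is caused by the memory of the chain. Such memory is known to produce a bias of the order of the step size near a stable equilibrium [1, 16].

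In our example the corresponding bias grows near the boundary and overwhelms the mean field. There, $\sqrt{\theta_i}$ behaves like a time-changed squared Bessel process of negative dimension $-2\chi$; see [11] for these processes. Condition (1.1) is a test of Dvoretzky–Erdős type [9] for this process. We justify the approximation by the Poisson equation [7] and the perturbed test function method [14].

Section 2 derives the series test from an abstract noise condition, which is verified in Section 3. Section 4 proves convergence and completes the proof of Theorem 1.3. Appendix A contains the computation behind $\chi$, and Appendix B collects the notation.

## 2. Stability and collapse

Write $\sigma=\sqrt\theta$ and $\sigma_i=\sqrt{\theta_i}$. Let $\mathcal F_i$ be generated by all draws in the first $i$ steps. The *level* of a cloud is $s(\theta,u):=\min_js_j$, and $S(\theta,x):=\max_ks(\theta,x^k)$. The letters $c,C$ denote positive constants which may change between appearances. We fix a smooth non-decreasing function $\omega$ which equals $0$ on $(-\infty,3/4]$ and $1$ on $[1,\infty)$.

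Given $c_0>0$, set
$$v_i:=c_0i^{1-2\eta},\qquad t_i:=(2\eta-1)\log i,\qquad Z_i:=\frac{\sigma_i}{v_i},\qquad \rho_i:=\frac{\sqrt{\underline\theta_i}}{v_i}.$$
Then $Z_i\ge\rho_i$. Since $F\ge-1$, we also have $Z_{i+1}\ge\sqrt{1-\gamma_{i+1}}\,Z_i$. We shall compare $Z_i$, on the clock $t_i$, with the diffusion generated by
$$\mathcal B:=z\,\partial_z^2+(z-\chi)\,\partial_z .$$

A *regular start at time $n_0$* means that the Markov process $(\theta_i,X_i)_{i\ge n_0}$ starts from a deterministic state with $\theta_{n_0}>0$, $\theta_{n_0}\ge\underline\theta_{n_0}$ and $S(\theta_{n_0},X_{n_0})\le\log^2n_0$.

Given $\varepsilon>0$, a *test function* for the block $[n,Mn]$ is a smooth function $\psi$ on $[t_n,t_{Mn}]\times(0,\infty)$ with the following properties:

- $\psi(t,z)$ is non-decreasing in $z$;
- $\partial_z\psi=0$ unless $n^{-\varepsilon/2}\le z\le n^{\varepsilon/2}$;
- its derivatives of orders one to three in the variables $(t,\log z)$ are bounded by $n^\varepsilon$.

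**Condition 2.1.** There exist $c_0>0$ and $\varepsilon\in(0,1)$ such that the following hold.

(i) For every starting point, almost surely $S(\theta_i,X_i)\le\log^2i$ for all large $i$.

(ii) For each integer $M\ge2$ there is $n_*$ with the following property. Take any regular start at a time $n_0\ge n_*$, any $n\ge n_0$, any test function $\psi$ for $[n,Mn]$ and any stopping time $T$ with values in $[n,Mn]$. Then
$$\mathcal D:=\mathbb E\Big[\psi(t_T,Z_T)-\psi(t_n,Z_n)-\sum_{i=n}^{T-1}(t_{i+1}-t_i)(\partial_t+\mathcal B)\psi(t_i,Z_i)\Big]\ge-n^{-\varepsilon}.$$
If also $\partial_z\psi(t_i,z)=0$ for all $z\le2\rho_i$ and $n\le i\le Mn$, then $|\mathcal D|\le n^{-\varepsilon}$.

The bound is one-sided in general because the projections push upwards. For an arbitrary stopping time $T$ we apply it to $(T\vee n)\wedge Mn$.

### 2.1. Escape from the boundary

**Proposition 2.2.** *Assume Conditions 1.2 and 2.1. Almost surely, either $Z_i<32$ for all large $i$, or the event*
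$$\mathcal A:=\{Z_i\ge i^{\varepsilon/12}\text{ for all large }i\}$$
*occurs.*

*Proof.* Consider a regular start at a large time $n_0$ with $Z_{n_0}\ge32$. Put $a=\varepsilon/4$ and
$$W_i:=e^{a(t_i-t_{n_0})}/Z_i,\qquad T:=\inf\{i\ge n_0:W_i\ge1/8\}.$$
Then $Z_i>8$ for $i<T$, and $Z_T\ge1$ if $T$ is finite.

For a block $[n,2n]$, let $r=n^{\varepsilon/2}$ and define $\zeta$ by $\zeta(1)=1$ and
$$\zeta'(z)=-z^{-2}\omega(z)\big(1-\omega(z/r)\big).$$
We have $|\zeta(z)-1/z|\le C/r$ for $z\ge1$. On $[8,3r/4]$,
$$a\zeta+\mathcal B\zeta=\frac1z\Big(a-1+\frac{2+\chi}z\Big)\le0,$$
and for $z\ge3r/4$ the left side is at most $C/r$. Condition 2.1(ii) for $\psi=-e^{a(t-t_{n_0})}\zeta(z)$ therefore gives
$$\mathbb EW_{T\wedge2n}-\mathbb EW_{T\wedge n}\le Cn^{a}/r+n^{-\varepsilon}\le Cn^{-\varepsilon/4}.$$
Summing over $n=2^jn_0$ yields $\mathbb P(T<\infty)\le8/32+Cn_0^{-\varepsilon/4}\le1/2$. Since $a(2\eta-1)>\varepsilon/12$, the event $\{T=\infty\}$ is contained in $\mathcal A$.

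For the original process, the Markov property now gives $\mathbb P(\mathcal A\mid\mathcal F_i)\ge1/2$ whenever $i$ is large, $Z_i\ge32$ and $S(\theta_i,X_i)\le\log^2i$. Condition 2.1(i) and Lévy's zero–one law finish the proof. ∎

### 2.2. The series test

**Theorem 2.3.** *Assume Conditions 1.2 and 2.1, and fix any starting point. If (1.1) holds, then almost surely $Z_i\ge32$ infinitely often. If (1.1) fails, then $(Z_i)$ is bounded with positive probability.*

*Proof.* Because the floor is non-increasing,
$$\rho_{Mn}/M\le\rho_i\le M\rho_n\qquad(n\le i\le Mn). \tag{2.1}$$
Hence, for any $n_0$ and $M$, condition (1.1) is equivalent to $\sum_j\rho_{n_j}^\chi=\infty$, where $n_j:=M^jn_0$.

Put $\tilde\omega(y)=1-\omega(y/64)$. For $0<r\le1$ and $b\in\{0,1/2\}$, define
$$\Phi(z):=\int_0^zy^\chi e^{-y}\tilde\omega(y)\,dy,\qquad \psi_{r,b}(z):=\int_0^z(y^\chi-br^\chi)e^{-y}\omega(y/r)\tilde\omega(y)\,dy .$$
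The function $\Phi$ is bounded, and $\Phi-r^\chi\le\psi_{r,b}\le\Phi$. Since $(3/4)^\chi>1/2$, the function $\psi_{r,b}$ is non-decreasing. It is a test function when $n$ is large and $r\ge\log^{-2}n$. Differentiation gives
$$0\le\mathcal B\psi_{r,0}(z)=z^{1+\chi}e^{-z}\omega'(z/r)/r\le Cr^\chi\qquad(0<z\le32), \tag{2.2}$$
$$\mathcal B\psi_{r,1/2}(z)=\tfrac12\chi r^\chi e^{-z}\qquad(r\le z\le32). \tag{2.3}$$
For a regular start at a large time $n_0$, write
$$T:=\inf\{i\ge n_0:Z_i\ge32\},\qquad \Phi_j:=\mathbb E\Phi(Z_{T\wedge n_j}),\qquad a_j:=\mathbb P(T>n_j).$$

*Divergent series.* Choose $M$ so that $\frac12\chi e^{-32}(2\eta-1)\log M\ge2$. Put $r_j=1\wedge(\rho_{n_{j+1}}/M)$. Then $\sum_jr_j^\chi=\infty$, and $Z_i\ge r_j$ on $[n_j,n_{j+1}]$ by (2.1).

If $r_j\ge\log^{-2}n_j$, apply Condition 2.1(ii) to $\psi_{r_j,1/2}$. By (2.3),
$$\Phi_{j+1}-\Phi_j\ge r_j^\chi(2a_{j+1}-a_j)-n_j^{-\varepsilon}.$$
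Otherwise apply it to $\psi_{r,0}$ with $r=\log^{-2}n_j$. By (2.2), this gives $\Phi_{j+1}-\Phi_j\ge-\log^{-2}n_j-n_j^{-\varepsilon}$. In both cases
$$r_j^\chi\,\mathbb P(T=\infty)\le(\Phi_{j+1}-\Phi_j)+(a_j-a_{j+1})+2\log^{-2}n_j+n_j^{-\varepsilon}.$$
The right side has bounded partial sums, so $\mathbb P(T=\infty)=0$. This holds for all sufficiently late regular starts. The first claim follows from Condition 2.1(i) and the Markov property.

*Convergent series.* Now $\rho_i\to0$. Take $M=2$, let $n_0$ be a power of two, and put $r_j=6\rho_{n_j}\vee\log^{-2}n_j$. Then $\sum_jr_j^\chi\to0$ as $n_0\to\infty$.

By (2.1), $\psi_{r_j,0}$ is constant on $(0,2\rho_i]$ throughout the $j$th block. The two-sided bound in Condition 2.1(ii) and (2.2) give $\Phi_{j+1}-\Phi_j\le Cr_j^\chi+n_j^{-\varepsilon}$. If $Z_{n_0}\le1$, it follows that
$$\Phi(32)\,\mathbb P(T<\infty)\le\Phi(1)+o(1).$$
Thus $\mathbb P(T=\infty)>0$ when $n_0$ is large.

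It remains to reach such a regular start from the given $(\theta_0,X_0)$. For $\beta>0$, consider the event that $\Gamma_i=\gamma_i$ for $i\le n_0$, all residuals proposed up to time $n_0$ lie in $[-\beta,\beta]$, and the first proposals are accepted. It has positive probability. On it,
$$(1-\gamma_{i+1})\theta_i\le\theta_{i+1}\le\underline\theta_{i+1}\vee\big((1-\gamma_{i+1})\theta_i+\gamma_{i+1}\beta^2\big)\qquad(i<n_0),$$
and consequently
$$\theta_0\prod_{i\le n_0}(1-\gamma_i)\le\theta_{n_0}\le\beta^2+\underline\theta_{n_0/2}+\theta_0\prod_{n_0/2<i\le n_0}(1-\gamma_i).$$
The last two terms are $o(v_{n_0}^2)$, because $\rho_i\to0$ and $\eta_\gamma<1$. Choosing $n_0$ large and then $\beta$ small gives $Z_{n_0}\le1$ and $S(\theta_{n_0},X_{n_0})\le1$. ∎

## 3. Verifying the noise condition

We first bound the kernels uniformly in $\theta$ and identify their behaviour as $\theta\to0$. We then establish an averaging estimate along the algorithm. Theorem 3.7 combines these results to verify Condition 2.1.

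Write $D=\theta\partial_\theta$ and $\hat\sigma=\sigma\wedge1$. Primes on $s$, $s_j$ and related quantities refer to a proposed cloud $u'$. Kernels and measures act on the state variable with $\theta$ held fixed.

### 3.1. Ergodicity and continuity of the kernels

The definitions give $N^{-1}e^{-s}\le w_\theta\le e^{-s}$ and $s\le\bar s\le s+N$. Also $Ds=-s$ and $D\log w_\theta=\bar s$. The quantity $D\bar s+\bar s$ is the variance of the $s_j$ under the normalised weights, and is at most $N$. Hence
$$|F|+|DF|\le C(1+S).$$
The acceptance probability $\alpha$ satisfies $\alpha_0/N\le\alpha\le N\alpha_0$, where $\alpha_0:=1\wedge e^{s-s'}$. Under $q_k$, each $s_j'$ and their minimum $s'$ have densities bounded by $C\sigma r^{-1/2}$ at $r>0$. Moreover, $q_k(s'\le r)\ge c(1\wedge\sigma\sqrt r)$.

The kernel $P_\theta$ is a product of kernels $P_\theta^k$ with invariant laws $\pi_\theta^k\propto w_\theta q_k$. Under $\pi_\theta^k$, one uniformly chosen residual has the posterior law $\mathcal N\big(\theta y_k/(1+\theta),\theta/(1+\theta)\big)$, and the others are independent with law $\mathcal N(y_k,1)$. The mean of $2\theta\bar s$ is the second moment of this posterior law. Therefore
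$$f(\theta):=\pi_\theta F=\frac{h(\theta)}\theta=\frac{\theta(\theta_\star-\theta)}{(1+\theta)^2}. \tag{3.1}$$

**Lemma 3.1.** *The following hold for all $\theta>0$, all states $x$ and all measurable $\phi$ with $|\phi|\le1$.*

*(i) Each cloud is replaced with probability at least $c\hat\sigma$, and $|P_\theta^l\phi-\pi_\theta\phi|\le2m(1-c\hat\sigma)^l$ for $l\ge0$.*

*(ii) $\int\alpha_0(1+s')\,dq_k\le C\hat\sigma(1+s)^{3/2}$.*

*(iii) With $d=|\log(\vartheta/\theta)|$, we have $|\pi_\vartheta\phi-\pi_\theta\phi|\le Cd$. If $d\le1$, then*
$$|P_\vartheta\phi(x)-P_\theta\phi(x)|\le C\hat\sigma\,(1+S(\theta,x))^{5/2}\,d .$$

*(iv) The function $V(\theta,x):=\sum_ke^{s(\theta,x^k)/2}$ satisfies $\pi_\theta V\le C$ and $P_\theta V\le V+C$.*

*Proof.* (i) Since $w_\theta\le1$, we have $\alpha\ge w_\theta(u')$. Thus $P_\theta^k(u,\cdot)\ge q_k(w_\theta)\pi_\theta^k$, where
$$q_k(w_\theta)=\sqrt{\theta/(1+\theta)}\;e^{-y_k^2/(2+2\theta)}\ge c\hat\sigma .$$

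(ii) For $\sigma\le1$, use the bound on the density of $s'$. For $\sigma\ge1$, use $\alpha_0(1+s')\le1+s$.

(iii) The logarithmic derivative of the density of $\pi_\theta^k$ is $\bar s-\pi_\theta^k\bar s$, which is bounded in $L^1(\pi_\theta^k)$ uniformly in $\theta$. Also $|D\alpha|\le\alpha(s+s'+2N)$ for almost every $\theta$. Integrate in $\log\theta$, using (ii) for the kernels.

(iv) The posterior residual divided by $\sigma$ is Gaussian with bounded mean and variance at most one. This bounds $\pi_\theta V$. Next,
$$(P_\theta^k-I)e^{s/2}=e^{s/2}\int\alpha\,\big(e^{(s'-s)/2}-1\big)\,dq_k .$$
For $s\ge4$, proposals with $s'\le s/2$ contribute at most $-c\hat\sigma$ to the integral. The positive contribution is at most $N\int_{s'>s}e^{-(s'-s)/2}dq_k$. This is at most $C\sigma s^{-1/2}$ if $\sigma\le1$, and at most $Nq_k(\min_j|u_j'|>\sqrt{2s})$ if $\sigma\ge1$. The integral is therefore negative for $s$ above a constant independent of $\theta$. It is always at most $N$, and the claim follows. ∎

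The cloud $u=0$ is replaced with probability $q_k(w_\theta)\le\sigma$. So the rate in (i) has the correct order as $\theta\to0$.

### 3.2. The kernels at small variance

When $\sigma$ is small, the level of a cloud is approximately a jump process whose generator is a multiple of
$$\mathcal L\phi(s):=\int_0^\infty\big(\phi(r)-\phi(s)\big)(1\wedge e^{s-r})\frac{dr}{2\sqrt r}.$$
Its Poisson equation has an explicit solution. Let $\xi$ be half the square of a standard Gaussian variable.

**Lemma 3.2.** *Define $g$ by $g(0)=0$ and $g'(s)=s^{-1/2}\frac d{ds}\big(s^{3/2}/R(s)\big)$. Then $g$ and $s\mapsto sg'(s)$ are Lipschitz, $\mathcal Lg(s)=\frac12-s$, and*
$$J:=\mathbb E\big[(\xi-\tfrac12)g(\xi)\big]>0,\qquad \mathbb E\big[(\xi-\tfrac12)\,\xi g'(\xi)\big]=\chi J/2 .$$
*Moreover, $1<\chi<2$.*

The proof is in Appendix A.

Under $q_k$, the density $d_k$ of $\min_j|u_j|$ is Lipschitz on $[0,\infty)$, and $\lambda_k:=\sqrt2\,d_k(0)$ is positive. The density of $s'$ at $r$ is therefore
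$$\frac{\lambda_k\sigma}{2\sqrt r}+O(\sigma^2), \tag{3.2}$$
uniformly in $r$. Define
$$G(\theta,x):=\frac2m\sum_k\frac{g(s(\theta,x^k))}{\lambda_k},\qquad \kappa:=\frac J{m^2}\sum_k\frac1{\lambda_k},\qquad c_0:=\frac{\kappa(c_\gamma c_p)^2}{2\eta-1}.$$
By Lemma 3.2, $|G|+|DG|+|D^2G|\le C(1+S)$.

The influence of the particles other than the nearest one is measured by
$$\Lambda(\theta,u):=\sum_je^{-(s_j-s)/2}-1\in[0,N-1].$$
For a state $x$, we write $\Lambda(\theta,x)$ for the sum over its clouds.

**Lemma 3.3.** *For $\sigma\le1$,*
$$\big|P_\theta F+\sigma^{-1}(P_\theta G-G)\big|\le C(1+S)^3(\sigma+\Lambda), \tag{3.3}$$
$$\pi_\theta(FG)=4\kappa+O(\sqrt\sigma),\qquad \pi_\theta(F\,DG)=-2\chi\kappa+O(\sqrt\sigma). \tag{3.4}$$

*Proof.* Consider one cloud. We have $1\le Ne^sw_\theta\le1+\Lambda$, and so $|\alpha-\alpha_0|\le\alpha_0(\Lambda+\Lambda')$. Integrating first over each particle other than the nearest one gives
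$$\int\alpha_0(1+s')\Lambda'\,dq_k\le C\sigma^2(1+s)^{3/2},$$
because $\int_a^\infty e^{-(r-a)/2}r^{-1/2}dr$ is bounded in $a\ge0$.

Now $|g(s')-g(s)|\le C(1+s)(1+s')$. Replacing $\alpha$ by $\alpha_0$, and then using (3.2), we obtain
$$\Big|\int\alpha\,\big(g(s')-g(s)\big)dq_k-\lambda_k\sigma\mathcal Lg(s)\Big|\le C(1+s)^3\sigma(\sigma+\Lambda).$$
Furthermore, $0\le\bar s-s\le\Lambda$, and Lemma 3.1(ii) gives $|P_\theta F-F|\le C\sigma(1+S)^{5/2}$. Since $\mathcal Lg=\frac12-s$, summing over the clouds proves (3.3).

For (3.4), use the representation of $\pi_\theta^k$ in Section 3.1. Let $s_*$ be the value of $s_j$ for the residual with the posterior law. Both $|s-s_*|$ and $|\bar s-s_*|$ are at most
$$\sum_{j\ne*}|s_j-s_*|\,(1\wedge e^{s_*-s_j}).$$
The conditional second moment of this sum, given $s_*$, is at most $C\sigma(1+s_*)^{5/2}$. Also, $s_*$ can be coupled with a copy of $\xi$ at $L^2$-distance $O(\sigma)$.

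Thus the variables $s$ and $\bar s$ of the $m$ clouds are within $O(\sqrt\sigma)$ in $L^2$ of independent copies $\xi_1,\dots,\xi_m$. Since $g$ and $sg'$ are Lipschitz, we may substitute these copies in $FG$ and $F\,DG$ at a cost of $O(\sqrt\sigma)$. Cross terms vanish because $\mathbb E\xi=1/2$. Lemma 3.2 and $Ds=-s$ give (3.4). ∎

### 3.3. Averaging along the algorithm

From now on Condition 1.2 is in force. Put
$$\bar\gamma_i:=\gamma_ip_i,\qquad \delta:=\min\{1-\eta,\;3\eta-2,\;2\eta_\gamma+\eta_p-1\}>0 .$$
We take $\varepsilon$ to be a sufficiently small absolute multiple of $\delta$.

Fix $M$, a regular start at a large time $n_0$, and a block $[n,Mn]$ with $n\ge n_0$. All estimates below are uniform in the regular start. The notation $\tilde O$ allows a factor which is a fixed power of $\log n$. A quantity is *negligible* if it is $O(n^{-K})$ for every $K$. Let
$$S^*:=\max_{n\le i\le Mn}\big(S(\theta_i,X_i)\vee S(\theta_i,X_{i+1})\big).$$

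**Lemma 3.4.** *Condition 2.1(i) holds. For every fixed $K$, the expectation $\mathbb E[(1+S^*)^K;\,S^*>2\log^2n]$ is negligible.*

*Proof.* The parameter decreases only when $F(\theta_i,X_{i+1})<0$. In that case $S(\theta_i,X_{i+1})\le m/2$, and $\theta_{i+1}\ge(1-\gamma_{i+1})\theta_i\ge c\theta_i$. Since $V$ is non-increasing in $\theta$, we always have
$$V(\theta_{i+1},X_{i+1})\le V(\theta_i,X_{i+1})+C.$$
By Lemma 3.1(iv), both $\mathbb EV(\theta_i,X_i)$ and $\mathbb EV(\theta_i,X_{i+1})$ exceed the initial value of $V$ by at most $C(i+1)$. Markov's inequality and the Borel–Cantelli lemma give the first claim. For a regular start, summing over the block gives $\mathbb Ee^{S^*/2}\le Cn^2e^{(\log^2n)/2}$, which implies the second. ∎

All error terms below are bounded by fixed powers of $n$ and $1+S^*$. When estimating their expectations, we may therefore assume $S^*\le2\log^2n$.

Write $F_{i+1}=F(\theta_i,X_{i+1})$ and
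$$\Delta_{i+1}:=\log(\theta_{i+1}/\theta_i)=\log(1+\Gamma_{i+1}F_{i+1})+K_{i+1}, \tag{3.5}$$
where $K_{i+1}\ge0$ is the contribution of the projection. If $K_{i+1}>0$, then $\theta_{i+1}=\underline\theta_{i+1}\le\theta_i$. Hence $K_{i+1}\le C\Gamma_{i+1}$ and $|\Delta_{i+1}|\le C\Gamma_{i+1}(1+S^*)$.

For $\varsigma\in[v_nn^{-\varepsilon},v_nn^\varepsilon]$, define
$$\ell:=\lceil\varsigma^{-1}\log^2n\rceil,\qquad \Sigma_i:=\sum_{i-\ell<j\le i}|\Delta_j|\qquad(n+\ell\le i\le Mn).$$
Here $\ell=o(n)$ and $\ell\bar\gamma_n=\tilde O(n^{\eta-1+\varepsilon})$. By Chernoff's bound, outside an event of negligible probability, each such window contains at most $2\ell p_n+\log^2n$ non-zero step sizes. Consequently,
$$\mathbb E\Sigma_i=\tilde O(\ell\bar\gamma_n),\qquad \mathbb P\big(\max_i\Sigma_i>1\big)\text{ is negligible}. \tag{3.6}$$

**Lemma 3.5.** *Let $\varsigma\in[v_nn^{-\varepsilon},v_nn^\varepsilon]$. Suppose that the measurable functions $\phi_i(\theta,x)$ are continuously differentiable in $\theta$, vanish for $\sigma\le\varsigma$, and satisfy $|\phi_i|+|D\phi_i|\le C(1+S)^2$. Put $\bar\phi_i=\phi_i-\pi_\theta\phi_i$. Then*
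$$\mathbb E\max_{n\le j\le Mn}\Big|\sum_{i=n}^{j-1}\bar\phi_i(\theta_i,X_{i+1})\Big|=\tilde O\Big(n^\eta\big(\sqrt{v_n/\varsigma}+v_n/\varsigma\big)\Big).$$

*Proof.* Multiply $\phi_i$ by $1-\omega(S/(4\log^2n))$. The resulting error is negligible by Lemmas 3.1(iv) and 3.4. By Lemma 3.1(iii), we may thus assume that the supremum of $|\bar\phi_i|$ and its Lipschitz constant in $\log\theta$ are both $\tilde O(1)$.

Fix $i\ge n+\ell$, and put $\vartheta=\theta_{i-\ell}$ and $\varphi=\bar\phi_i(\vartheta,\cdot)$. Replacing $\bar\phi_i(\theta_i,X_{i+1})$ by $\varphi(X_{i+1})$ costs $\tilde O(\Sigma_i)$. Telescoping gives
$$\mathbb E[\varphi(X_{i+1})\mid\mathcal F_{i-\ell}]=P_\vartheta^{\ell+1}\varphi(X_{i-\ell})+\sum_{j=i-\ell}^i\mathbb E\big[(P_{\theta_j}-P_\vartheta)P_\vartheta^{i-j}\varphi(X_j)\mid\mathcal F_{i-\ell}\big].$$
If $\sqrt\vartheta\le\varsigma$, then $\varphi=0$. Otherwise the first term is negligible by Lemma 3.1(i).

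Put $a=1\wedge\sqrt\vartheta$. When $\Sigma_i\le1$ and $S^*\le2\log^2n$, parts (i) and (iii) of Lemma 3.1 bound the $j$th integrand by $\tilde O\big(a(1-ca)^{i-j}\Sigma_i\big)$. These bounds sum to $\tilde O(\Sigma_i)$. By (3.6),
$$\mathbb E\big|\mathbb E[\bar\phi_i(\theta_i,X_{i+1})\mid\mathcal F_{i-\ell}]\big|=\tilde O(\ell\bar\gamma_n).$$

After subtraction of these conditional means, the summands in each residue class modulo $\ell+1$ are martingale differences of size $\tilde O(1)$. Doob's inequality bounds their total contribution by $\tilde O(\sqrt{n\ell})$. The first $\ell$ summands contribute $\tilde O(\ell)$. Altogether we obtain $\tilde O(\sqrt{n\ell}+n\ell\bar\gamma_n)$, which is the stated bound. ∎

In the rest of this section, $O^*$ allows a factor $n^{K\varepsilon}$, where $K$ is an absolute constant.

**Lemma 3.6.** *We have*
$$\mathbb E\sum_{i=n}^{Mn}\Lambda(\theta_i,X_i)\,\mathbb I\{v_nn^{-\varepsilon}\le\sigma_i\le v_nn^\varepsilon\}=O^*(v_n^{-1}+nv_n).$$

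*Proof.* Take $\varsigma=v_nn^{-\varepsilon}$ and $\beta=v_nn^{2\varepsilon}$. Call a cloud crowded if it has at least two residuals in $[-\beta,\beta]$. A residual outside this interval has $s_j\ge n^{2\varepsilon}/2$ when $\sigma\le v_nn^\varepsilon$. Hence, on $\{S^*\le2\log^2n\}$, the $i$th summand is negligible unless some cloud of $X_i$ is crowded.

Let $i\ge n+\ell$. A crowded cloud was either proposed during the last $\ell$ steps or survived all of them. The first possibility has probability $O(\ell\beta^2)=O^*(v_n)$. If $\sigma_i\ge\varsigma$ and $\Sigma_i\le1$, then $\sigma_j\ge\varsigma/2$ throughout these steps. By Lemma 3.1(i), survival under this constraint has probability at most $m(1-c\varsigma)^\ell$, which is negligible. Finally, the first $\ell$ summands contribute $O^*(v_n^{-1})$. ∎

### 3.4. The diffusion approximation

**Theorem 3.7.** *Condition 1.2 implies Condition 2.1.*

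*Proof.* Part (i) is in Lemma 3.4. For part (ii), put $\psi_i(\theta)=\psi(t_i,\sigma/v_i)$ and define
$$B_i(\theta,x):=\bar\gamma_{i+1}\sigma^{-1}D\psi_i(\theta)\,G(\theta,x),\qquad \Psi_i:=\psi_i+B_i .$$
For large $n$, $D\psi_i$ vanishes unless $v_nn^{-\varepsilon}\le\sigma\le v_nn^\varepsilon$. Write $b_n=n^{\eta-1}$, which is the order of $\bar\gamma_n/v_n$. Where $S\le2\log^2n$, we have
$$|B_i|+|DB_i|+|D^2B_i|=O^*(b_n),\qquad |B_{i+1}-B_i|=O^*(b_n/n).$$
In particular, replacing $\psi_i$ by $\Psi_i$ at the times $n$ and $T$ costs $O^*(b_n)$.

We expand one increment by changing first the state, then the parameter, and then the time index. Taylor's formula, (3.5) and $\log v_i=\log c_0-t_i$ give
$$\begin{aligned}
\Psi_{i+1}(\theta_{i+1},X_{i+1})-\Psi_i(\theta_i,X_i)
={}&B_i(\theta_i,X_{i+1})-B_i(\theta_i,X_i)\\
&+D\Psi_i(\theta_i,X_{i+1})\,(\Gamma_{i+1}F_{i+1}+K_{i+1})\\
&+(t_{i+1}-t_i)(\partial_t+z\partial_z)\psi(t_i,Z_i)\\
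&+O^*\big(\Gamma_{i+1}^2+n^{-2}+(\Gamma_{i+1}+b_n)/n\big).
\end{aligned}$$
Sum over $n\le i<T$ and take expectations. The remainders total $O^*(n^{-\delta})$. By independence, we may replace $\Gamma_{i+1}F_{i+1}$ with $\bar\gamma_{i+1}F_{i+1}$. Besides the term in the third line, three contributions remain.

*First-order term.* The first line and the term $\bar\gamma_{i+1}D\psi_iF_{i+1}$ together have conditional mean
$$\bar\gamma_{i+1}D\psi_i\,\big[P_\theta F+\sigma^{-1}(P_\theta G-G)\big](\theta_i,X_i)$$
given $\mathcal F_i$. By (3.3) and Lemma 3.6, their total contribution is
$$O^*\big(\bar\gamma_n(nv_n+v_n^{-1})\big)=O^*(n^{2-3\eta}+n^{\eta-1})=O^*(n^{-\delta}).$$

*Second-order term.* This is $\bar\gamma_{i+1}(F\,DB_i)(\theta_i,X_{i+1})$, where
$$\bar\gamma_{i+1}F\,DB_i=\bar\gamma_{i+1}^2\sigma^{-1}\Big[\big(D^2\psi_i-\tfrac12D\psi_i\big)FG+D\psi_i\,F\,DG\Big].$$
Since $\bar\gamma_n^2/v_n$ is of order $1/n$, this function is $O^*(1/n)$ times one covered by Lemma 3.5 with $\varsigma=v_nn^{-\varepsilon}$. We may thus replace it by its $\pi_{\theta_i}$-mean at a total cost of $O^*(n^{\eta-1})$.

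Now $D=\frac12\sigma\partial_\sigma$ and $D^2-\frac12D=\frac14\sigma^2\partial_\sigma^2$. By (3.4), the mean equals
$$\frac{\kappa\bar\gamma_{i+1}^2}{v_i}\,\big(z\partial_z^2-\chi\partial_z\big)\psi(t_i,Z_i)+O^*(\sqrt{v_n}/n).$$
The choice of $c_0$ gives $\kappa\bar\gamma_{i+1}^2/v_i=t_{i+1}-t_i+O(n^{-2})$. Together with the third line of the expansion, we obtain $(t_{i+1}-t_i)(\partial_t+\mathcal B)\psi(t_i,Z_i)$. The total error is $O^*(n^{-\delta/2})$, because $2\eta-1>\delta$.

*Projection term.* This is $K_{i+1}(D\psi_i+DB_i)$. A non-negative function $\phi$ on $\mathbb R$ satisfies $(\phi')^2\le2\|\phi''\|_\infty\phi$. Applied to $D\psi_i$ as a function of $\log\theta$, this gives $|DB_i|=O^*(b_n\sqrt{D\psi_i})$. Completing the square yields
$$D\psi_i+DB_i\ge-O^*(b_n^2).$$
Since $\mathbb E\sum_iK_{i+1}\le Cn^{1-\eta}$, the total contribution is at least $-O^*(n^{\eta-1})$.

Moreover, $K_{i+1}>0$ implies $(1-\gamma_{i+1})\theta_i<\underline\theta_i$, and hence $Z_i<2\rho_i$. Under the additional hypothesis of Condition 2.1(ii), the projection term therefore vanishes.

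All errors are $O^*(n^{-\delta/2})$. For sufficiently small $\varepsilon$ and large $n$, their sum is at most $n^{-\varepsilon}$. ∎

## 4. Convergence

It remains to show that the algorithm follows its mean field once it has escaped from the boundary.

**Proposition 4.1.** *Under Condition 1.2, $\theta_i\to\theta_\star$ almost surely on the event $\mathcal A$ of Proposition 2.2.*

*Proof.* By Condition 2.1(i) and the Markov property, it suffices to consider a regular start at a large time. Lemma 3.4 and $2\eta_\gamma+\eta_p>1$ give $\sum_i\mathbb E[\Gamma_i^2F_i^2]<\infty$. Hence the martingale $\sum_i(\Gamma_i-\bar\gamma_i)F_i$ converges almost surely, and so does $\sum_i|\log(1+\Gamma_iF_i)-\Gamma_iF_i|$.

On the block $[n,2n]$, apply Lemma 3.5 with
$$\varsigma=\tfrac14v_nn^{\varepsilon/12},\qquad \phi_i=(\bar\gamma_{i+1}/\bar\gamma_n)\,\omega\big(3\sigma/(4\varsigma)\big)F .$$
After multiplication by $\bar\gamma_n$, its bound is $\tilde O(n^{-\varepsilon/24})$, which is summable over $n=2^jn_0$. On $\mathcal A$, the cut-off equals one along the trajectory in all late blocks. Thus $\sum_i\bar\gamma_{i+1}(F_{i+1}-f(\theta_i))$ converges almost surely on $\mathcal A$.

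By (3.5), on $\mathcal A$ there is consequently a sequence $(l_i)$ such that
$$l_i-\log\theta_i\to0,\qquad l_{i+1}-l_i=\bar\gamma_{i+1}f(\theta_i)+K_{i+1}. \tag{4.1}$$
These increments tend to zero, since $f$ is bounded.

Fix $\tau>0$ and take $i$ large. By (3.1), the increment is positive when $l_i\le\log\theta_\star-\tau$. When $l_i\ge\log\theta_\star+\tau$, no projection occurs and the increment is negative. So $(l_i)$ is bounded. In both regions, $l_i$ then moves towards $\log\theta_\star$ by at least $c\bar\gamma_{i+1}$, for some $c>0$ depending on $\tau$ and the trajectory. Since $\sum_i\bar\gamma_i=\infty$, eventually $|l_i-\log\theta_\star|\le2\tau$. ∎

*Proof of Theorem 1.3.* Condition 2.1 holds by Theorem 3.7. Boundedness of $(Z_i)$ is the same as $\theta_i=O(i^{2-4\eta})$. Propositions 2.2 and 4.1 therefore give the dichotomy. If (1.1) holds, Theorem 2.3 and Proposition 2.2 give $\mathbb P(\mathcal A)=1$, so $\theta_i\to\theta_\star$ almost surely. If (1.1) fails, Theorem 2.3 shows that $\theta_i\to0$ with positive probability. ∎

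**Remark 4.2.** Suppose that $X_{i+1}$ is instead drawn exactly from $\pi_{\theta_i}$. Since $\sup_\theta\pi_\theta(F^2)<\infty$, the series $\sum_i\mathbb E[\Gamma_i^2F_i^2]$ converges, and $\sum_i(\Gamma_{i+1}F_{i+1}-\bar\gamma_{i+1}f(\theta_i))$ is an $L^2$-bounded martingale. Then (4.1) holds almost surely, and $\theta_i\to\theta_\star$ even with $\underline\theta_i\equiv0$. The collapse in Theorem 1.3 is thus due to the Markovian noise.

## Appendix A: The Poisson equation of the limiting sampler

Ordering states by their importance weights is a classical way to compute with independence samplers; see Liu [17]. Here the ordering is by the level $s$.

*Proof of Lemma 3.2.* From the definition of $R$, for $s>0$,
$$R'=R-\sqrt s=e^s\int_s^\infty\frac{e^{-r}}{2\sqrt r}\,dr,\qquad 0<sR'<R/2,\qquad s|R''|\le R'/2 .$$
Also $R\ge R(0)>0$. Since
$$g'=\frac3{2R}-\frac{sR'}{R^2},$$
these bounds show that $g'$ and $sg''$ are bounded. This proves the Lipschitz claims.

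By Fubini's theorem,
$$\mathcal Lg(s)=-\int_0^sg'(r)\sqrt r\,dr+e^s\int_s^\infty g'(r)e^{-r}R'(r)\,dr .$$
The first integral is $s^{3/2}/R$ by the definition of $g$. For the second, put $Q=R/2-sR'$. The identity $R''=R'-1/(2\sqrt s)$ gives $Q'=Q-R'$. As $g'=1/R+Q/R^2$, it follows that
$$(e^{-s}Q/R)'=-e^{-s}R'g'.$$
Therefore
$$\mathcal Lg=\frac{-s^{3/2}+Q}R=\frac12-\frac{s(\sqrt s+R')}R=\frac12-s .$$

The density of $\xi$ is $s^{-1/2}e^{-s}/\sqrt\pi$. Integration by parts gives
$$\sqrt\pi\,J=\int_0^\infty\sqrt s\,g'\,e^{-s}ds=\int_0^\infty(s^{3/2}/R)'e^{-s}ds=I_{3/2},$$
$$\sqrt\pi\,\mathbb E\big[(\xi-\tfrac12)\xi g'(\xi)\big]=\int_0^\infty(s-\tfrac12)(s^{3/2}/R)'e^{-s}ds=I_{5/2}-\tfrac32I_{3/2}=\tfrac\chi2I_{3/2}.$$

Finally, let $\mu$ be the probability measure with density proportional to $s^{3/2}e^{-s}/R(s)$. Another integration by parts gives $I_{5/2}/I_{3/2}=\frac52-\mu(sR'/R)$. Hence $\chi=2-2\mu(sR'/R)$, which lies in $(1,2)$. ∎

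## Appendix B: Nomenclature

- $\eta$ (Condition 1.2) is the decay exponent of the mean step size $\bar\gamma_i$.
- $v_i$ (Section 2) is the critical scale of $\sqrt{\theta_i}$. On this scale, $Z_i$ is the iterate and $\rho_i$ the floor.
- $s$ and $S$ (Section 2) are the level of a cloud and the largest level in a state.
- $G$ (Section 3.2) gives the approximate solution $G/\sigma$ of the Poisson equation for $F$.
- $\Lambda$ (Section 3.2) measures the influence of the particles other than the nearest.
- $\kappa$ and $c_0$ (Section 3.2) depend on the data and on $N$. They do not enter the test (1.1).
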